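\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[round]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{htp}{lop}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\bU}{\boldsymbol U}
\newcommand{\bL}{\boldsymbol L}
\newcommand{\bS}{\boldsymbol S}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Hedged Learning Algorithm for Online Matching Problems\\ with Concave Returns: The Worst-Case Price of Near-Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning algorithms solve the online matching problem with concave returns almost optimally when a large input arrives in random order. We ask what such an algorithm can guarantee when the order is not random. We allow fractional allocations and assume that the number of arrivals is known. For every $\epsilon\le 1/100$, we give an algorithm that is $(1-\epsilon)$-competitive on large inputs in random order and $4\sqrt\epsilon(1-\sqrt\epsilon)$-competitive on all inputs in all orders, up to arbitrarily small errors in the two ratios. No algorithm does better, even for the Adwords problem. In particular, the upper bound $4\sqrt\epsilon$ of Mirrokni, Oveis Gharan and Zadimoghaddam is asymptotically tight. We also determine when the trade-off disappears. Suppose that all returns are multiples of one differentiable function whose elasticity stays away from zero near the origin. Then a random-order ratio tending to one is compatible with a constant worst-case ratio exactly when this function is within constant factors of a power $x^p$.
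\end{abstract}

\section{Introduction}

An online algorithm must commit to decisions before it has seen all of its input, so its guarantee depends on what is assumed about the part still to come. If nothing is assumed, the guarantee is safe but pessimistic. If the past is assumed to resemble the future, the algorithm can learn and come close to the optimum, but it may do badly when the assumption fails. A decision maker usually expects stationary data and also wants some insurance. In this paper, we compute the price of that insurance for a basic allocation problem.

The problem is online matching with concave returns, introduced by \citet{DJ}. There are $m$ bidders, and $n$ keywords arrive one at a time. When keyword $j$ arrives, its bids $b_{ij}\ge0$ are revealed and it must be split irrevocably among the bidders. The offline problem is
\begin{equation}\label{offline}
\begin{array}{lll}
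\mbox{maximize} & \sum_{i=1}^m M_i(u_i)\\
\mbox{s.t.} & u_i=\sum_{j=1}^n b_{ij}x_{ij}, & \forall i\\
& \sum_{i=1}^m x_{ij}\le 1, & \forall j\\
& x_{ij}\ge0, & \forall i,j.
\end{array}
\end{equation}
We call $u_i$ the \emph{load} of bidder $i$ and write $\OPT$ for the optimal value. Each return function $M_i$ is known in advance and is continuous, nondecreasing and concave, with $M_i(0)=0$. The Adwords problem is the case $M_i(x)=\min\{x,B_i\}$, where $B_i$ is a budget.

Two input models are standard. In the \emph{worst-case model}, an adversary chooses the keywords and their order. In the \emph{random permutation model}, the adversary chooses the keywords and the order is uniformly random. In both, we let the algorithm know $n$, and call it $c$-competitive if its expected objective value is at least $c\,\OPT$.

Learning requires a large input. We measure size by
\[
B=\min_i\frac{\sum_j b_{ij}}{\max_j b_{ij}},
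\]
where bidders who never bid are omitted. Thus no single bid is more than a $1/B$ fraction of its bidder's total.

\begin{definition}[achievable pair]\label{def:achievable}
A pair $(\gamma,\beta)$ is achievable for a class of return functions if for every $\xi>0$ there are a constant $C$ and an online algorithm, possibly randomized, with the following properties on inputs whose returns are in the class:
\begin{enumerate}
\item In the worst-case model, it is $(\beta-\xi)$-competitive on every input.
\item In the random permutation model, it is $(\gamma-\xi)$-competitive on every input with
\begin{equation}\label{large}
B\ge C\,m^3\log(2mn).
\end{equation}
\end{enumerate}
\end{definition}

Each model is well understood by itself. In the worst case, the best ratio for the class of all concave returns is $1-1/e$ \citep{MSVV,DJ}. In random order, near-optimal algorithms were given by \citet{DH} and \citet{AWY} for linear objectives with budgets, by \citet{CW} for problem (\ref{offline}), and by \citet{AD} for general concave objectives.

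Much less is known about the two models together. For the Adwords problem, \citet{MOZ} showed that a random-order ratio of $1-\epsilon$ forces the worst-case ratio down to $4\sqrt\epsilon$ or less. They also showed that the algorithm of \citet{MSVV} is $0.76$-competitive in random order. For small $\epsilon$, the only general positive result that we know comes from dividing each keyword between a learning algorithm and a worst-case algorithm. This gives a worst-case ratio of order $\epsilon$.

Our main result closes this gap exactly.

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1/100]$. For the class of all concave returns, the pair $(1-\epsilon,\beta)$ is achievable if and only if
\begin{equation}\label{frontier}
\beta\le 4\sqrt\epsilon\,(1-\sqrt\epsilon).
\end{equation}
Condition (\ref{frontier}) is necessary for every $\epsilon\in(0,1/4]$, already for two bidders with returns $\min\{x,1\}$.
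\end{theorem}

For example, giving up $1\%$ of the optimum in random order buys a worst-case guarantee of $36\%$, and giving up $0.1\%$ buys about $12\%$. The theorem also shows that an algorithm with worst-case ratio $1-1/e$ cannot be better than $0.962$-competitive in random order. The bound of \citet{MOZ} was $0.976$.

Condition (\ref{large}) plays the role of the condition on $n$ in \citet{CW}. If all bids are at most $1$ and each bidder's average bid is at least $\bar b$, then $B\ge n\bar b$. Unlike their condition, ours does not involve the return functions or the smallest positive bid. On the other hand, our algorithm splits keywords, our power of $m$ is higher, and our constant is large: the proof gives $C=\exp(O(\xi^{-1}\log\xi^{-1}))$.

The running example in \citet{CW} is the power function $x^p$, for which the worst-case ratio is $p^p$ \citep{DJ} and fast stochastic rates have been studied \citep{YKK}. Our second result says that this is essentially the only return function that escapes the trade-off.

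\begin{theorem}\label{thm:power}
Let $M\not\equiv0$ be a return function that is differentiable on $(0,\infty)$ and satisfies $\liminf_{x\to0}xM'(x)/M(x)>0$. For the class $\{wM:w>0\}$, the pair $(1,\beta)$ is achievable for some $\beta>0$ if and only if there are $p\in(0,1]$ and $c_1,c_2>0$ such that
\[
c_1x^p\le M(x)\le c_2x^p\quad\mbox{for all }x\ge0.
\]
\end{theorem}

Thus for returns such as $\log(1+x)$ or $1-e^{-x}$, the worst-case ratio must tend to zero as the random-order ratio tends to one.

The main idea of our algorithm is that insurance is needed only early. Once the optimal allocation rule has been followed for a $\beta$ fraction of the horizon, it has earned a $\beta$ fraction of $\OPT$. Before that time, it is enough to divert about a $\beta$ share of the keywords to rules that are optimal for shorter horizons. The total cost is therefore of order $\beta^2$. To obtain the exact constant, we choose the shorter horizons by a backward recursion in which each diversion pays for the time that it takes. To handle arbitrary orders, we keep part of every bidder's capacity in reserve for a worst-case algorithm, which takes over if a simple test fails.

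Several ingredients have precedents. Following an estimate under a worst-case safeguard goes back to \citet{MNS}, and running optimal solutions of growing sizes is the basic device of incremental maximization \citep{BDG}. We learn price rules from a sample as in \citet{DH} and \citet{CW}. Simultaneous guarantees are known for load balancing \citep{Molinaro}, and for resource allocation with a worst-case ratio that depends on the input \citep{BLM}. \citet{BKK} study the related problem of a misjudged horizon.

The paper proceeds as follows. Section \ref{sec:fallback} gives the worst-case algorithm that we hold in reserve. Section \ref{sec:schedule} solves the hedging problem when the arrival rates are known. Section \ref{sec:hla} turns this solution into an online algorithm. Section \ref{sec:limits} proves the impossibility results and completes both theorems, and Section \ref{sec:conclusion} concludes.

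\section{Fallback Algorithm}\label{sec:fallback}

For a load vector $\bu$ and $\ell>0$, define
\[
F(\bu)=\sum_{i=1}^mM_i(u_i),\qquad F_\ell(\bu)=\ell F(\bu/\ell).
\]
In the Adwords problem, $F_\ell$ is the revenue when every budget is multiplied by $\ell$. Each $F_\ell$ is concave and nondecreasing. By concavity and $M_i(0)=0$, for $c\in[0,1]$,
\begin{equation}\label{facts}
F_{\ell+\ell'}(\bu+\bu')\ge F_\ell(\bu)+F_{\ell'}(\bu'),\qquad
F_\ell(c\bu)\ge cF_\ell(\bu),\qquad
F(\bu+\bu')\le F(\bu)+F(\bu').
\end{equation}
The first inequality also shows that $F_\ell$ is nondecreasing in $\ell$.

We need an algorithm that competes with $\OPT$ while using only part of the capacity. We adapt the potential function of \citet{Patton}, which corresponds to $\lambda=1$ below.

\begin{algorithm}
\caption{Fallback Algorithm (FA)}
\begin{enumerate}
\item Let $\lambda=0.45$ and $P_i(u)=\int_0^\lambda e^{s-\lambda}\,sM_i(u/s)\,ds$.
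\item Starting from zero loads, split each keyword completely so as to maximize the resulting value of $\sum_iP_i(u_i)$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:fa}
On every input and in every order, the loads of the FA satisfy $F_{0.45}(\bu)\ge0.36\,\OPT$.
\end{proposition}

\begin{proof}
Primes denote right derivatives, and $0\cdot\infty=0$. Each $P_i$ is concave and nondecreasing, with $P_i(0)=0$ and $P_i'(u)=\int_0^\lambda e^{s-\lambda}M_i'(u/s)\,ds$.

Let $\pi_j$ be the largest of the numbers $b_{ij}P_i'(\cdot)$, evaluated just after keyword $j$ is allocated. The split is optimal, so every bidder with a positive share has a left marginal gain of at least $\pi_j$. Hence keyword $j$ raises the potential by at least $\pi_j$. Let $\bu$ be the final loads and $\bu^*$ the optimal loads. Since $P_i'$ is nonincreasing,
\begin{equation}\label{greedy}
\sum_iP_i(u_i)\ge\sum_j\pi_j\ge\sum_iu_i^*P_i'(u_i).
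\end{equation}

For $u>0$, $x\ge0$ and almost every $s$, concavity gives
\[
M_i(x)-xM_i'(u/s)\le M_i(u/s)-\frac usM_i'(u/s)=\frac{d}{ds}\bigl[sM_i(u/s)\bigr].
\]
Multiplying by $e^{s-\lambda}$ and integrating by parts over $(0,\lambda]$, we obtain
\[
(1-e^{-\lambda})M_i(x)-xP_i'(u)\le\lambda M_i(u/\lambda)-P_i(u).
\]
This also holds for $u=0$, because $M_i(x)\le xM_i'(0)$. Set $x=u_i^*$ and $u=u_i$, sum over $i$, and use (\ref{greedy}). The result is $F_\lambda(\bu)\ge(1-e^{-\lambda})\OPT$, and $1-e^{-0.45}>0.36$.
\end{proof}

The FA lets us abandon any other algorithm safely. Divide the input into a prefix and a suffix, with offline optima $\OPT_1$ and $\OPT_2$. Suppose that the prefix loads $\bu$ satisfy $F_{0.55}(\bu)\ge\beta\,\OPT_1$ for some $\beta\le0.36$. If a fresh copy of the FA produces loads $\bu'$ on the suffix, then by (\ref{facts}),
\begin{equation}\label{switch}
F(\bu+\bu')\ge F_{0.55}(\bu)+F_{0.45}(\bu')\ge\beta(\OPT_1+\OPT_2)\ge\beta\,\OPT.
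\end{equation}

\section{Hedging Schedule}\label{sec:schedule}In this section, the input is known and flows in at a constant rate during the time interval $[0,1]$. Let $K$ be the set of load vectors that are feasible in (\ref{offline}), and define
\[
V(T)=\max_{\bv\in K}F(T\bv),\qquad T\ge0.
\]
This function is continuous, nondecreasing and concave, with $V(0)=0$. We call a maximizer $\bv^T$ \emph{plan $T$}. A \emph{path} is a function $\bU(t)=\int_0^t\bv(s)\,ds$, where $\bv(\cdot)$ is a step function with values in $K$.

\begin{definition}[good path]
A path is $(\gamma,\beta,\delta)$-good if it has at most $2+2\log_2(1/\delta)$ pieces and
\[
F(\bU(1))\ge\gamma V(1),\qquad F_{0.55}(\bU(t))\ge\beta V(t)\quad\mbox{for all }t\in[\delta,1].
\]
\end{definition}

\begin{proposition}\label{prop:path}
Let $0<a\le1/5$ and $\beta=2a-a^2$. For every $\delta\in(0,1)$, every input has a $(1-a^2/4,\beta,\delta)$-good path.
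\end{proposition}

Note that $\beta\le0.36$. We may assume that $V(1)>0$. On $[0,\delta]$, we replace $V$ by its chord. This keeps $V$ concave, leaves it unchanged on $[\delta,1]$, and preserves the inequality $F(T\bv^T)\ge V(T)$. We use the following notation.
\begin{itemize}
\item The \emph{density} of plan $T$ is $d(T)=V(T)/T$. For $T\in(0,1]$, it lies between $V(1)$ and $V(1)/\delta$.
\item The \emph{shortfall} of plan $T$ is $\Delta(T)=\max_{0\le t\le T}\{\beta V(t)-d(T)t\}\ge0$.
\item A \emph{schedule} is a step function $T(\cdot)$, meaning that plan $T(t)$ is followed at time $t$. A set $A$ of times has \emph{mass} $\int_Adt/T(t)$ and \emph{value} $\int_Ad(T(t))\,dt$. Thus mass $\theta$ of plan $T$ takes time $\theta T$ and has value $\theta V(T)$.
\item $G_\ell(t)$ is the largest value of a finite union of intervals in $[0,t]$ with mass at most $\ell$.
\end{itemize}
Mass $\theta$ of plan $T$ produces the load $\theta T\bv^T$, and $F_\theta(\theta T\bv^T)\ge\theta V(T)$. Adding these inequalities with (\ref{facts}) shows that the path of a schedule satisfies
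\begin{equation}\label{window}
F_\ell(\bU(t))\ge G_\ell(t).
\end{equation}
It remains to solve a problem about the single function $V$.

A plan with positive shortfall cannot be followed from time zero. The next lemma supplies an initial schedule, which we call a \emph{run-up}, after which the plan is safe.

\begin{lemma}\label{lem:runup}
For every $T\in(0,1]$, there is a schedule on some interval $[0,s]$, using only plans at most $T$, such that:
\begin{enumerate}
\item[(a)] $d(T)s\le\Delta(T)$;
\item[(b)] $G_{0.06}(s)\ge d(T)s$;
\item[(c)] if plan $T$ is followed during $(s,T]$, then $G_{0.55}(t)\ge\beta V(t)$ for all $t\in[0,T]$.
\end{enumerate}
\end{lemma}

Property (b) says that a small part of the run-up has already earned what plan $T$ would have earned in the same time. It prevents losses from accumulating in the recursion. The proof uses the following inequalities, which are verified in the Appendix.

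\begin{lemma}\label{lem:numbers}
Let $0<r<\beta$ and $0<h\le q\le1$, and set
\[
y=\frac{\beta-r}{1-r},\qquad \Omega=y(1-h)+\beta q-0.49.
\]
Then $y\le\beta$ and $ry\le a^2$, and $\Omega>0$ implies $q>h$. Set $D=\Omega/(q-h)$ if $\Omega>0$ and $D=0$ otherwise, and set $k=Dh/((1-\beta)q)$. Then
\begin{equation}\label{numbers}
k\le D\le y-2ry,\qquad ry+\beta k\le0.06.
\end{equation}
Furthermore, if $\Omega>0$, then
\begin{equation}\label{lossB}
(ryh+\beta qk)\,\frac{1-q}{1-\beta q}\le\frac{a^2}4.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:runup}]
The construction is recursive. Each recursive call will more than double the density, so there are at most $\log_2(1/\delta)$ calls. Rescaling time and value does not change masses, so we assume that $T=V(T)=1$ and write $\Delta=\Delta(1)$. If $\Delta=0$, we take $s=0$. Then $G_{0.55}(t)=\min\{t,0.55\}\ge\beta V(t)$.

Now suppose that $\Delta>0$. Let $\tau$ maximize $\beta V(t)-t$, and let $\kappa$ be the largest $t\le1$ with $\beta V(t)\ge t$. Define
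\[
h=V(\tau),\qquad q=V(\kappa),\qquad r=\tau/h.
\]
Then $0<r<\beta$, $h\le q\le1$ and $\kappa=\beta q$. Let $y,\Omega,D,k$ be as in Lemma \ref{lem:numbers}. With $s_1=y\tau=ryh$, we have
\begin{equation}\label{identities}
\Delta=(1-r)yh,\qquad s_1+\Delta=yh,\qquad kq-Dh=k\kappa.
\end{equation}
The schedule has three parts:
\begin{enumerate}
\item Follow the run-up for plan $\tau$, whose density is $1/r>2$. Let $s'$ be its length.
\item Follow plan $\tau$ until time $s_1$.
\item Follow plan $\kappa$ until time $s=s_1+k\kappa$.
\end{enumerate}
Property (a) for plan $\tau$ gives $s'\le r\Delta(\tau)\le r\Delta=(1-r)s_1$. Hence the second part is well defined, and its mass $(s_1-s')/\tau$ lies between $ry$ and $y$. The third part has mass $k$.

For (a), the bound on $D$ in (\ref{numbers}) gives
\[
s=ryh+\frac\beta{1-\beta}Dh\le(ry+D)h\le(1-r)yh=\Delta.
\]
For (b), take mass $ry$ from the second part and mass $\beta k$ from the third. The total value is $ryh+\beta qk=s$, and the total mass is at most $0.06$ by (\ref{numbers}).

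For (c), note that $s\le\Delta\le\beta h\le\kappa$. We consider four ranges of $t$.
\begin{itemize}
\item Case 1: $t\le s_1$. Since $s_1\le\tau$, the claim is property (c) for plan $\tau$.

\item Case 2: $t=s_1+\phi k\kappa$ with $\phi\in[0,1]$. Property (b) for plan $\tau$, together with the second part, gives
\[
G_{y+0.06}(s_1)\ge s_1/r=yh.
\]
Each plan used before $s_1$ has value at most $h$ per unit of mass. Discarding mass $\phi D$ therefore gives $G_{y+0.06-\phi D}(s_1)\ge yh-\phi Dh$. Now add the interval $(s_1,t]$. The resulting set has mass at most $y+0.06-\phi(D-k)\le0.42$. By (\ref{identities}), its value is at least
\[
yh+\phi(kq-Dh)=t+\Delta\ge\beta V(t).
\]

\item Case 3: $s\le t\le\kappa$. Start from the set in Case 2 with $\phi=1$, whose value is at least $w=yh+kq-Dh=s+\Delta$. If $w\ge\beta q$, this set suffices because $V(t)\le q$. Otherwise, add mass $\min\{t-s,\beta q-w\}$ of plan $1$. The value becomes at least $\min\{t+\Delta,\beta q\}\ge\beta V(t)$. Since $k\le D$, the mass is at most
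\begin{align*}
y+0.06-D+k+\beta q-w&=0.55+\Omega-D(1-h)+k(1-q)\\
&\le0.55+\Omega-D(q-h)\le0.55.
\end{align*}

\item Case 4: $t\ge\kappa$. Add mass $\min\{t-s,\beta\}$ of plan $1$ to the set used for (b). The total mass is at most $0.42$, and the value is at least $\min\{t,\beta\}\ge\beta V(t)$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:path}]
Normalize $V(1)=1$, and follow the run-up for plan $1$ and then plan $1$ itself. If $\Delta(1)=0$, then $G_1(1)=1$. Otherwise, we use the notation of the preceding proof.

Suppose that $\Omega\le0$, so that $s=ryh$. At time $1$, take mass $1-s$ of plan $1$ and mass $s\le ry$ of plan $\tau$. This gives
\[
G_1(1)\ge1-s(1-h)=1-ry\,h(1-h)\ge1-a^2/4.
\]

Suppose that $\Omega>0$, and let $s^*=s/(1-\kappa)$. We have $s\le0.06$ by (\ref{numbers}) and $\kappa\le0.36$, so $s^*<0.1$. Modify the schedule by following plan $\kappa$ during the last $\kappa s^*$ units of time. When this final part begins, plan $1$ already has mass $1-s^*>0.55$, so the conclusion of (c) still holds. By (\ref{lossB}),
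\[
G_1(1)\ge(1-s^*)+s^*q\ge1-a^2/4.
\]

Each recursive call adds at most two pieces, and at most two pieces follow the run-up. By (\ref{window}), the path is good.
\end{proof}

\section{Hedged Learning Algorithm}\label{sec:hla}

We now remove the assumption that the input is known. The algorithm computes a good path from a short prefix, while the FA allocates that prefix. The change from the FA to the path causes a temporary loss of safety. We make this loss negligible by averaging over many widely separated changeover times.

We regard keyword $j$ as spread uniformly over the time interval $((j-1)/n,j/n]$, with its bids visible from the start of that interval. Its split is the average of the splits used during the interval. Let $\OPT(t)$ be the offline optimum for the arrivals in $[0,t]$, and let $\bS$ be the vector with entries $S_i=\sum_jb_{ij}$. Inequalities and absolute values for vectors are coordinatewise.

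For $\bp\in\mathbb R_+^m$, the \emph{price rule} $\bp$ gives each keyword to the first bidder that maximizes $p_ib_{ij}$. A \emph{rule} $\pi$ is a convex combination of finitely many price rules, and $\bL^\pi(t)$ is the load that it produces during $[0,t]$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:rules}
Every load vector that is feasible for the arrivals in $[0,t]$ is at most $\bL^\pi(t)$ for some rule $\pi$. Furthermore, for $0<\rho\le1$, a random order satisfies
\begin{equation}\label{regular}
|\bL^\pi(t)-t\bL^\pi(1)|\le\rho\bS\quad\mbox{for all rules $\pi$ and all $t\in[0,1]$}
\end{equation}
with probability at least $1-2mn(m^2n)^m\exp(-\rho^2B/3)$.
\end{lemma}

Fix an integer $J\ge2$, and set
\[
c=\frac{J-1}{J+1},\qquad\delta=J^{-J},\qquad t_k=J^k\delta\quad(k=0,\dots,J-1).
\]

\begin{algorithm}
\caption{Hedged Learning Algorithm (HLA)}
\begin{enumerate}
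\item At time $\delta$, form the \emph{sample input}: the arrivals in $[0,\delta]$, with their bids divided by $\delta$. Compute a $(\gamma,\beta,\delta)$-good path $\bU$ for it. For each piece, with rate $\bv$, choose a rule $\pi$ such that $\bL^\pi(\delta)/\delta\ge\bv$.
\item Simulate $J+1$ policies. For $k<J$, policy $k$ follows the FA until time $t_k$. At any later time $t$, it uses the rule of the piece that contains $(t-t_k)/(1-t_k)$. Policy $J$ splits every keyword equally among the bidders.
\item For keyword $j$, propose the average of the $J+1$ splits. Accept it if the resulting total loads $\bu$ satisfy
\begin{equation}\label{test}
F_{0.55}(\bu)\ge c^3\beta\,\OPT(j/n).
\end{equation}
\item The first time that (\ref{test}) fails, give keyword $j$ and all later keywords to a fresh copy of the FA.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:hla}
Let $\beta\le0.36$. Suppose that every input with returns in a given class has a $(\gamma,\beta,\delta)$-good path for every $\delta\in(0,1)$. Then the HLA is $c^3\beta$-competitive in the worst-case model. It is $c^3\gamma$-competitive in the random permutation model under condition (\ref{large}), with $C$ depending only on $J$. Consequently, $(\gamma,\beta)$ is achievable for the class.
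\end{proposition}

\begin{proof}
The accepted prefix always satisfies (\ref{test}), so the worst-case guarantee follows from (\ref{switch}).

For the random-order guarantee, set
\[
Q=2+2\log_2(1/\delta),\qquad\eta=\frac\delta{4mQJ},\qquad\rho=\frac{\delta\eta}2.
\]
Here $\rho^{-2}/m^2$ depends only on $J$. Thus for a suitable $C$, condition (\ref{large}) and Lemma \ref{lem:rules} make (\ref{regular}) hold with probability at least $1-1/J\ge c$. Fix an order for which it holds. We will show that (\ref{test}) never fails and that the final value is at least $c^2\gamma\,\OPT$.

Let $\hat K$ and $\hat V$ be the feasible set and value function of the sample input. Using (\ref{regular}) at times $t$ and $\delta$, we get
\begin{equation}\label{sample}
|\bL^\pi(t)-t\bL^\pi(\delta)/\delta|\le\eta\bS.
\end{equation}
Applied to the unit price vectors, (\ref{regular}) also shows that policy $J$ has load at least $\delta\bS/(2m)$ at time $\delta$. In particular, $\hat K$ contains a vector that is at least $\bS/(2m)$.

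We first bound the benchmark. By Lemma \ref{lem:rules}, (\ref{sample}) and the convexity of $\hat K$, every load that is feasible at time $t$ is at most some vector in $(t+2m\eta)\hat K$. Since $2m\eta\le\delta/J$,
\begin{equation}\label{benchmark}
\OPT(t)\le\hat V(t+2m\eta)\le(1+1/J)\hat V(t)\quad\mbox{for }t\ge\delta.
\end{equation}

Next we bound the proposed loads $\bu(t)$ at a time $t=j/n$. For $k<J$, let $\bu^k(t)$ be the load of the FA if $t\le t_k$, and otherwise let
\[
\bu^k(t)=(1-t_k)\,\bU\!\left(\frac{t-t_k}{1-t_k}\right)\ge(1-1/J)\,\bU(t-t_k).
\]
In the latter case, applying (\ref{sample}) at both ends of each piece shows that policy $k$ has load at least $\bu^k(t)-2Q\eta\bS$. These errors occur only after time $\delta$. They sum to at most $2JQ\eta\bS=\delta\bS/(2m)$, which policy $J$ covers. Therefore,
\begin{equation}\label{average}
\bu(t)\ge\frac1{J+1}\sum_{k=0}^{J-1}\bu^k(t).
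\end{equation}

If $t\le t_k$, Proposition \ref{prop:fa} gives $F_{0.55}(\bu^k(t))\ge\beta\,\OPT(t)$. If $t\ge Jt_k$, then $t-t_k\ge(1-1/J)t\ge\delta$. The path is good, so by concavity and (\ref{benchmark}),
\[
F_{0.55}(\bu^k(t))\ge(1-1/J)\beta\hat V(t-t_k)\ge(1-1/J)^2\beta\hat V(t)\ge c^2\beta\,\OPT(t).
\]
At most one $k$ satisfies $t_k<t<Jt_k$. Hence (\ref{average}) and concavity give $F_{0.55}(\bu(t))\ge c^3\beta\,\OPT(t)$, and every proposal is accepted.

Finally, (\ref{average}) at $t=1$ gives $\bu(1)\ge c\,\bU(1)$. Thus $F(\bu(1))\ge c\gamma\hat V(1)\ge c^2\gamma\,\OPT$. Since $c\to1$ as $J\to\infty$, the pair $(\gamma,\beta)$ is achievable.
\end{proof}

\section{Limits of Hedging}\label{sec:limits}

Both impossibility results use one family of inputs. As in \citet{MOZ}, the adversary imitates a random order for a while and then stops.

\begin{lemma}\label{lem:two}
Suppose that $(\gamma,\beta)$ is achievable for a class containing $M_1$ and $M_2$. Let $x,y,z>0$ be such that
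\[
f(\sigma)=M_1((1-\sigma)x)+M_2(y+\sigma z)
\]
is maximized over $[0,1]$ at $\sigma=0$. Then for every $\tau\in(0,1)$, there is $\sigma\in[0,\tau]$ with
\begin{equation}\label{two}
f(\sigma)\ge\gamma f(0),\qquad M_1((\tau-\sigma)x)+M_2(\tau y+\sigma z)\ge\beta M_2(\tau(y+z)).
\end{equation}
\end{lemma}

\begin{proof}
Take $n=2N$ keywords: $N$ \emph{private} ones with bids $(0,y/N)$ and $N$ \emph{shared} ones with bids $(x/N,z/N)$. Then $\OPT=f(0)$. Also $B\ge N$, so (\ref{large}) holds for large $N$.

Fix $\xi$ and an algorithm as in Definition \ref{def:achievable}, and run it in random order. Let $N\sigma$ be the expected amount of shared keywords that it gives to bidder $2$ during the first $\lfloor\tau n\rfloor$ arrivals. Then $\sigma\le\tau$. Since $f$ is concave and nonincreasing, Jensen's inequality gives $f(\sigma)\ge(\gamma-\xi)f(0)$.

Now replace all bids after the first $\lfloor\tau n\rfloor$ arrivals by zero. The algorithm behaves as before on the prefix, and its worst-case guarantee applies to each resulting sequence. Its expected loads are at most $(\tau-\sigma)x$ and $\tau y+\sigma z$. Giving the whole prefix to bidder $2$ has expected value $M_2(\tau(y+z))-o(1)$ as $N\to\infty$. By Jensen's inequality again,
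\[
M_1((\tau-\sigma)x)+M_2(\tau y+\sigma z)\ge(\beta-\xi)M_2(\tau(y+z))-o(1).
\]
Let $N\to\infty$ and then $\xi\to0$, along subsequences on which $\sigma$ converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $\epsilon\le1/100$, apply Propositions \ref{prop:path} and \ref{prop:hla} with $a=2\sqrt\epsilon$. They show that $(1-\epsilon,\,4\sqrt\epsilon-4\epsilon)$ is achievable.

Conversely, let $\epsilon\le1/4$ and suppose that $(1-\epsilon,\beta)$ is achievable. Apply Lemma \ref{lem:two} with both returns equal to $\min\{\cdot,1\}$ and with
\[
\tau=\sqrt\epsilon,\qquad x=y=1,\qquad z=1/\tau-1.
\]
Here $f(\sigma)=2-\sigma$, so the first inequality in (\ref{two}) gives $\sigma\le2\epsilon$. The second gives
\[
\beta\le2\tau+\sigma(1/\tau-2)\le4\sqrt\epsilon-4\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Suppose that $c_1x^p\le M(x)\le c_2x^p$. Then $F(t\bv)$ is within a factor $c_2/c_1$ of $t^pF(\bv)$ for every $\bv$. The straight path $\bU(t)=t\bv^1$ therefore satisfies
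\[
F_{0.55}(\bU(t))\ge0.55\,F(t\bv^1)\ge0.55\,(c_1/c_2)^2V(t).
\]
By Proposition \ref{prop:hla}, the pair $(1,\beta)$ is achievable with $\beta=0.36\,(c_1/c_2)^2$.

Conversely, suppose that $(1,\beta)$ is achievable with $\beta>0$, and normalize $M(1)=1$. By assumption, $xM'(x)/M(x)\ge e_0>0$ on some interval $(0,x_0]$ with $x_0\le1$. This gives $M(\theta v)\le(\theta/x_0)^{e_0}M(v)$ for $\theta\le x_0$ and $v\le1$. Hence we can fix $\theta\in(0,1)$ such that
\[
M(\theta v)\le\frac\beta2M(v)\quad\mbox{for all }v\in(0,1].
\]

Let $u>0$, $v\in(0,1]$ and $s>1$. In Lemma \ref{lem:two}, take
\[
M_1=wM,\quad M_2=M,\quad x=us,\quad y=\theta vs,\quad z=vs,\quad\tau=1/s.
\]
If $wuM'(us)>vM'(\theta vs)$, then $f'(0)<0$, and (\ref{two}) forces $\sigma=0$. It then gives $wM(u)+M(\theta v)\ge\beta M(v)$, so $w\ge\beta M(v)/(2M(u))$. Letting $w$ increase to this bound from below, we conclude that
\[
\frac{uM'(us)}{M(u)}\le\frac2\beta\cdot\frac{vM'(\theta vs)}{M(v)}.
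\]
Integrating in $s$ from $1$ and setting $A=1+2/(\beta\theta)$, we obtain
\begin{equation}\label{growth}
\frac{M(us)}{M(u)}\le A\,\frac{M(vs)}{M(v)}\quad\mbox{for all }u>0,\ v\in(0,1],\ s\ge1.
\end{equation}

Let $\varphi(t)=\log M(e^t)$. Use (\ref{growth}) once with $u=1$ and once with $v=1$. This gives
\[
|\varphi(t-t')-\varphi(-t')-\varphi(t)|\le\log A\quad\mbox{for all }t,t'\ge0.
\]
The case $t=t'$ shows that $|\varphi(t)+\varphi(-t)|\le\log A$. Replacing $t$ by $t+t'$ then shows that
\[
|\varphi(t+t')-\varphi(t)-\varphi(t')|\le2\log A\quad\mbox{for all }t,t'\ge0.
\]

We finish with the argument of \citet{Hyers}. For $t\ge0$, the numbers $2^{-k}\varphi(2^kt)$ and $2^{-k-1}\varphi(2^{k+1}t)$ differ by at most $2^{-k}\log A$. They therefore converge to a limit within $2\log A$ of $\varphi(t)$. The limit is additive and nondecreasing in $t$, so it equals $pt$ for some $p\ge0$. Hence $A^{-3}x^p\le M(x)\le A^3x^p$ for all $x>0$. Concavity gives $p\le1$, and continuity at zero gives $p>0$.
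\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the worst-case guarantee that is compatible with near-optimal learning in fractional online matching with concave returns. For a random-order loss $\epsilon\le1/100$ on large inputs, it is exactly $4\sqrt\epsilon(1-\sqrt\epsilon)$. Under the regularity assumptions of Theorem \ref{thm:power}, it stays bounded away from zero as $\epsilon\to0$ only for returns that are comparable to a power.

We have not determined the trade-off for $\epsilon>1/100$. In particular, the best random-order ratio of a $(1-1/e)$-competitive algorithm remains open.

\section*{Appendix}

We use the following form of Bernstein's inequality. It holds for sampling without replacement by Theorem 4 of \citet{Hoeffding}.

\begin{lemma}\label{lem:bernstein}
Let $X$ be the sum of a sample of fixed size, drawn without replacement from numbers in $[0,1]$ whose total is at most $\Sigma$. For $0<\rho\le1$,
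\[
P\left(|X-\mathbb EX|\ge\rho\Sigma\right)\le2\exp(-\rho^2\Sigma/3).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:numbers}]
We have $(1-r)(1-y)=1-\beta=(1-a)^2$, so $y\le\beta$. The Cauchy--Schwarz inequality gives $\sqrt{ry}+\sqrt{(1-r)(1-y)}\le1$, and hence $ry\le a^2\le0.04$. If $\Omega\le0$, then (\ref{numbers}) follows from this bound and $r<1/2$.

Suppose that $\Omega>0$, and let $g=q-h$. Since $y\le\beta$ and $1.36\beta\le0.49$,
\[
0<\Omega\le\beta(1+g)-0.49\le\beta(g-0.36).
\]
Thus $g>0.36$. Also $yg-\Omega=0.49-y(1-q)-\beta q\ge0.13$. We therefore have
\begin{equation}\label{Dbounds}
D\le\beta\left(1-\frac{0.36}g\right),\qquad D\le y-\frac{0.13}g,\qquad\frac hq=1-\frac gq\le1-g.
\end{equation}
Since $1-g<0.64\le1-\beta$, the last bound gives $k\le D$. The middle bound gives $D\le y-0.13\le y-2ry$.

For the second part of (\ref{numbers}), we use $\beta/(1-\beta)\le9/16$ and $0.13<y\le0.36$ to get
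\[
\beta k\le\frac9{16}(1-g)\left(y-\frac{0.13}g\right)\le\frac9{16}\left(\sqrt y-\sqrt{0.13}\right)^2\le\frac9{64}(y-0.13).
\]
The second step is the inequality of arithmetic and geometric means. The third holds because $\sqrt y\le0.6$ and $\sqrt{0.13}\ge0.36$, so that $\sqrt y-\sqrt{0.13}\le(\sqrt y+\sqrt{0.13})/4$. With $z=1-y$, we also have
\[
ry=\frac{y(\beta-y)}{1-y}\le\frac{y(0.36-y)}{1-y}=1.64-z-\frac{0.64}z.
\]
Adding the two bounds,
\[
ry+\beta k\le1.64+\frac9{64}\cdot0.87-\frac{73}{64}z-\frac{0.64}z\le1.763-2\sqrt{0.73}<0.06.
\]

For (\ref{lossB}), let $v=1-g=h+(1-q)$. Then $h(1-q)\le v^2/4$ and $1/g\ge4v$. Furthermore,
\[
\frac{\beta^2}{1-\beta}=a^2\left(\frac{2-a}{1-a}\right)^2\le\frac{81}{16}a^2.
\]
By the first bound in (\ref{Dbounds}),
\[
ryh+\beta qk=h\left(ry+\frac\beta{1-\beta}D\right)\le a^2h\left(1+\frac{81}{16}(1-1.44v)\right)=a^2h\,(6.0625-7.29v).
\]
Since $1-\beta q\ge0.64$, the left side of (\ref{lossB}) is at most
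\[
\frac{a^2}4\cdot\frac{v^2(6.0625-7.29v)}{0.64}.
\]
The maximum of $v^2(6.0625-7.29v)$ over $v\ge0$ is $4\cdot6.0625^3/(27\cdot7.29^2)<0.63$, which proves (\ref{lossB}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rules}]
For every $\bp\ge0$, the price rule $\bp$ maximizes $\bp\cdot\bu$ over the loads that are feasible during $[0,t]$. Price rules produce only finitely many load vectors. If a feasible load were not dominated by a convex combination of these vectors, some $\bp\ge0$ would strictly separate it from all of them. This is a contradiction, and the first claim follows.

For the second claim, we count rules as \citet{CW} do. The action of a price rule on the input is determined by the signs, including zero, of the $N=nm(m-1)/2$ linear forms $p_ib_{ij}-p_{i'}b_{i'j}$. The number of sign patterns of $N$ linear forms on $\mathbb R^m$ is at most
\[
\sum_{k=0}^m2^k\binom Nk\le(2N+1)^m\le(m^2n)^m.
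\]

Fix one pattern, a bidder $i$ who bids at least once, and a time $t=j/n$. Divide this bidder's bids by $\max_jb_{ij}$, and apply Lemma \ref{lem:bernstein} with $\Sigma=S_i/\max_jb_{ij}\ge B$. The corresponding inequality in (\ref{regular}) fails with probability at most $2\exp(-\rho^2B/3)$. A union bound covers all patterns, bidders and times of the form $j/n$. Finally, (\ref{regular}) extends to all times by linear interpolation, and to all rules by taking convex combinations.
\end{proof}

\end{document}
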